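\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\CM}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\Av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Gaussian fluctuations of Chebyshev traces\\
in the uni-modular ensemble: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $N\times N$ Hermitian matrices with zero diagonal and
independent uniform phases above the diagonal, the uni-modular ensemble
(UME). Joyner, Smilansky and Weidenm\"uller showed that, for fixed $k$,
the centred traces of the Chebyshev polynomials of degrees $3,\dots,k$
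of the rescaled matrix lie within Wasserstein distance $\Or(N^{-1/2})$
of independent Gaussians. We give a short, self-contained proof. An
exact integration by parts replaces their Brownian motion and leaves one
remainder, which is bounded by counting visits to vertices. A refinement
of the count shows that, for fixed $k$, the distance is of order exactly
$1/N$.
\end{abstract}

\section{Introduction}\label{intro}

This article concerns the speed at which the spectral moments of the
uni-modular ensemble (UME) become Gaussian. A matrix $\CM$ of the UME
has dimension $N$ and entries
\begin{equation}\label{ume}
M_{\mu\mu}=0,\qquad
M_{\mu\nu}=\overline{M_{\nu\mu}}=\exp\{i\phi_{\mu\nu}\}\quad(\mu<\nu),
\end{equation}
where the phases $\Phi=(\phi_{\mu\nu})_{\mu<\nu}$ are independent and
uniform on $[0,2\pi)$. Angular brackets denote expectations. With the
Chebyshev polynomials $T_n(\cos\theta)=\cos n\theta$ we put
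\begin{equation}\label{Fn}
q=N-2,\qquad \W=\frac{\CM}{2\sqrt q},\qquad
F_n=\Tr T_n(\W)-\Av{\Tr T_n(\W)}.
\end{equation}
Since $\Tr\CM=0$ and $\Tr\CM^2=N(N-1)$, only the degrees $n\ge3$
fluctuate. Throughout, $k\ge3$ is fixed, $N\ge k$, and implied constants
depend only on $k$. We write $F=(F_3,\dots,F_k)$, and
$Z=(Z_3,\dots,Z_k)$ for independent centred Gaussians with
$\Av{Z_n^2}=n/4$.

Joyner, Smilansky and Weidenm\"uller \cite[Theorem 3]{JSW} showed that
the Wasserstein distance between $F$ and $Z$ is $\Or(N^{-1/2})$. They
expand $F_n$ in non-backtracking walks using the Bass determinant
identity, let the phases perform a Brownian motion, and apply a theorem
of E.~Meckes on exchangeable pairs \cite{Meckes}. That theorem calls for
three estimates, on the drift, the diffusion and the third-order
increments. The first two are obtained by identifying the dominant
subgraphs traced out by the walks, and the diagonal diffusion term also
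needs the asymptotics of a second and a fourth moment, whose leading
orders cancel.

We keep the expansion in walks and dispense with the dynamics. Each walk
contributes one Fourier mode in $\Phi$, and we integrate it by parts
along its own frequency. The resulting identity is exact, so there is no
drift error and no third-order term. In this identity a simple cycle
paired with its reverse contributes a \emph{non-random} amount, which
supplies the variance $n/4$. We remove these pairs before taking
moments, so that only an upper bound is needed for the rest. One
observation gives it: if every vertex is visited exactly twice, in
opposite directions, then two walks that meet must retrace each other.
No subgraphs have to be classified.

The proof occupies Sections~\ref{graph} and~\ref{ibp}, and the result is
Theorem~\ref{main}. It uses two known lemmas, both of which we prove in
full. Section~\ref{sharp}, which is not needed for Theorem~\ref{main},
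improves the rate to $\Or(N^{-1})$ and gives a matching lower bound.

\subsection{Fluctuations of spectral moments in random-matrix theory}

Johansson \cite{Johansson} found that the Chebyshev traces of the
Gaussian ensembles are asymptotically independent Gaussians. For the UME
the corresponding limit, without a rate, follows from the method of
moments, in which the leading terms are cycles matched in pairs; see
Sodin \cite{Sodin16}. The link between Chebyshev polynomials and
non-backtracking walks can be obtained from determinants
\cite{Bass,OGS} or from a three-term recurrence, as in the work of Sodin
and of Feldheim and Sodin \cite{Sodin07,FS,Sodin16}. Lemma~\ref{trace}
takes the second route. Estimating a sum over walks by counting vertices
goes back to Wigner \cite{Wigner}.

The identity we use says that $F$ has a \emph{Stein kernel}. Chatterjee
\cite{Chatterjee} used such kernels to obtain rates for a single linear
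statistic of Wigner matrices. Our kernel is the analogue on the torus of
the one used on Gaussian space by Nourdin, Peccati and R\'eveillac
\cite{NPR}. Lemma~\ref{interp}, which turns it into a distance bound, is
standard \cite{NPR,LNP}, and the same interpolation underlies
\cite{Meckes}, where Laplace eigenfunctions on tori are also treated.

For invariant ensembles, rates were obtained by Lambert, Ledoux and Webb
\cite{LLW} and by Angst, Herry, Malicet and Poly \cite{AHMP}. Grzybowski
and M.~Meckes \cite{GM} give a short proof of the Wasserstein rate $1/N$
for the Gaussian ensembles, based on \cite{Meckes} and a concentration
inequality. Bao and He \cite{BH} use resolvents to find near-optimal
rates in Kolmogorov distance for a single linear statistic of a Wigner
matrix. Closest to Section~\ref{sharp} is the work of Joyner and
Smilansky \cite{JS}. For independent entries $\pm i$ and smooth test
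functions they reach the rate $1/N$ with exchangeable pairs, keeping
track, as we do there, of which edges cancel. We have not found the
Wasserstein rate $1/N$ for the UME in the literature.

\section{Graph-theoretical expansion}\label{graph}

\subsection{Background and definitions}

We regard $1,\dots,N$ as the vertices of a complete graph. A path
$(\mu_0,\dots,\mu_n)$ on this graph has length $n$ and \emph{weight}
$M_{\mu_0\mu_1}\cdots M_{\mu_{n-1}\mu_n}$. It may repeat vertices, and
it is \emph{non-backtracking} if $\mu_{j-1}\ne\mu_{j+1}$ for $0<j<n$.

Let $\Omega_n$ be the set of \emph{periodic} non-backtracking walks, that
is, of sequences $w=(\mu_j)_{j\in\Z/n\Z}$ in which
$\mu_{j-1},\mu_j,\mu_{j+1}$ are distinct for every $j$. In particular
$\Omega_1$ and $\Omega_2$ are empty. We call each of the $n$ passages
$\mu_{j-1}\to\mu_j\to\mu_{j+1}$ a \emph{visit} to $\mu_j$.

The \emph{frequency} $\kappa_w$ is the integer vector whose component at
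the edge $\mu<\nu$ is the number of steps $\mu\to\nu$ of $w$ minus the
number of steps $\nu\to\mu$. The weight of $w$ is then
\[
M_w=\exp\{i\kappa_w\cdot\Phi\}.
\]
A product of weights has mean $1$ if the frequencies add up to zero, and
mean $0$ otherwise. We put $\Lambda_n=\{w\in\Omega_n:\kappa_w\ne0\}$.

\subsection{Trace formula}

\begin{lemma}\label{trace}
For $n\ge3$,
\begin{equation}\label{walks}
F_n=\frac{1}{2q^{n/2}}\sum_{w\in\Lambda_n}M_w .
\end{equation}
\end{lemma}

\begin{proof}
Let $P_n=2q^{n/2}T_n(\W)$, and let $(A_n)_{\mu\nu}$ be the total weight
of the non-backtracking paths of length $n$ from $\mu$ to $\nu$. Then,
with $n\ge2$ in the last column,
\begin{align*}
P_1&=\CM, & P_2&=\CM^2-2qI, & P_{n+1}&=P_n\CM-qP_{n-1},\\
A_1&=\CM, & A_2&=\CM^2-(q+1)I, & A_{n+1}&=A_n\CM-qA_{n-1}.
\end{align*}
The first line is the Chebyshev recurrence. The second holds because a
final backtrack $\mu\to\nu\to\mu$ has weight $1$, and there are $q$
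choices for $\nu$, or $q+1$ if no step precedes it. Thus multiplication
by $(1+qt^2)I-t\CM$ turns the formal series $I+\sum_{n\ge1}P_nt^n$ and
$I+\sum_{n\ge1}A_nt^n$ into $(1-qt^2)I$ and $(1-t^2)I$ respectively.
Cross-multiplying and comparing coefficients gives
\begin{equation}\label{PA}
P_n-P_{n-2}=A_n-qA_{n-2}\qquad(n\ge3).
\end{equation}

Put $y_n=\sum_{w\in\Omega_n}M_w$. For $n\ge3$ the difference
$\Tr A_n-y_n$ is the total weight of the non-backtracking paths with
$\mu_n=\mu_0$ and $\mu_{n-1}=\mu_1$. Deleting the first and last steps
leaves a closed non-backtracking path of length $n-2$ with the same
weight. Given the shorter path, $\mu_0$ can be any vertex outside
$\{\mu_1,\mu_2,\mu_{n-2}\}$. That leaves $q-1$ choices if the shorter
path defines a walk in $\Omega_{n-2}$, and $q$ choices otherwise. (For
$n=3,4$ neither the longer nor the shorter paths exist.) Hence
\[
\Tr A_n-y_n=q\Tr A_{n-2}-y_{n-2}.
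\]
Together with \eqref{PA} this gives $\Tr P_n-y_n=\Tr P_{n-2}-y_{n-2}$.
As $\Tr P_n-y_n$ is non-random for $n=1,2$, it is non-random for all
$n$. So $2q^{n/2}F_n=y_n-\Av{y_n}$, and subtracting the mean removes
exactly the walks with $\kappa_w=0$.
\end{proof}

\section{Integration-by-parts approach}\label{ibp}

\begin{dfn}[Wasserstein distance]
For random vectors $X,Y$ in $\R^{k-2}$ we set
\[
\dW(X,Y)=\sup_h\left|\Av{h(X)}-\Av{h(Y)}\right|,
\]
where $h$ runs over the real functions with $|h(x)-h(y)|\le|x-y|$ in the
Euclidean norm.
\end{dfn}

The Gaussian vector satisfies
$\Av{Z_ng(Z)}=\frac n4\Av{\partial_ng(Z)}$. The next lemma says that a
vector satisfying nearly the same identity is close to $Z$. From now on
$n$ and $m$ range over $3,\dots,k$.

\begin{lemma}[cf.\ \cite{NPR,LNP}]\label{interp}
Let $X_n$ and $S_{nm}$ be bounded real random variables such that
\begin{equation}\label{stein}
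\Av{X_n\,g(X)}=\sum_m\Av{S_{nm}\,\partial_mg(X)}
\end{equation}
for all $n$ and all smooth $g$. Put $D_{nm}=S_{nm}-\frac n4\delta_{nm}$.
Then $\dW(X,Z)\le\sum_{n,m}\Av{|D_{nm}|}$.
\end{lemma}

\begin{proof}
By mollification it suffices to consider smooth $h$ with
$|\nabla h|\le1$ and bounded second derivatives. Take $Z$ independent of
$(X,S)$ and let $Y=X\sin\theta+Z\cos\theta$ for $0\le\theta\le\pi/2$.
Then
\begin{align*}
\frac{d}{d\theta}\Av{h(Y)}
&=\sum_n\Av{(X_n\cos\theta-Z_n\sin\theta)\,\partial_nh(Y)}\\
&=\sin\theta\cos\theta\sum_{n,m}\Av{D_{nm}\,\partial_m\partial_nh(Y)}
 =\sin\theta\sum_{n,m}\Av{D_{nm}\,\frac{4Z_m}{m}\,\partial_nh(Y)}.
\end{align*}
The second equality uses \eqref{stein} and the Gaussian identity, and
the third uses the Gaussian identity again. Now $|\partial_nh|\le1$,
while $Z_m$ is independent of $D_{nm}$ and
$\Av{|4Z_m/m|}=\sqrt{8/(\pi m)}<1$. Integration over $\theta$ gives the
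bound.
\end{proof}

\begin{theorem}[Joyner, Smilansky and Weidenm\"uller \cite{JSW}]
\label{main}
For the ensemble \eqref{ume} and every fixed $k\ge3$, the vector
$F=(F_3,\dots,F_k)$ defined by \eqref{Fn} satisfies
\[
\dW(F,Z)=\Or(N^{-1/2}).
\]
\end{theorem}

\begin{proof}
Section~\ref{lead} shows that $X=F$ satisfies \eqref{stein} with
$D_{nm}=R_{nm}+\Or(N^{-1})$, where the last term is non-random.
Section~\ref{rem} shows that $\Av{R_{nm}^2}=\Or(N^{-1})$. The theorem
then follows from Lemma~\ref{interp} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Leading term}\label{lead}

Fix $w\in\Lambda_n$. The function $M_w\,g(F)$ is periodic in $\Phi$, so
its derivative in the direction $\kappa_w$ has mean zero. By
\eqref{walks} and the chain rule this reads
\[
|\kappa_w|^2\Av{M_w\,g(F)}
+\sum_m\frac1{2q^{m/2}}\sum_{w'\in\Lambda_m}
(\kappa_w\cdot\kappa_{w'})\Av{M_wM_{w'}\,\partial_mg(F)}=0 .
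\]
Dividing by $2q^{n/2}|\kappa_w|^2$ and summing over $w$, we obtain
\eqref{stein} for $X=F$ with
\begin{equation}\label{kernel}
S_{nm}=-\frac1{4q^{(n+m)/2}}\sum_{w\in\Lambda_n}\sum_{w'\in\Lambda_m}
\frac{\kappa_w\cdot\kappa_{w'}}{|\kappa_w|^2}\,M_wM_{w'} .
\end{equation}
The ratio in the sum has modulus at most $|\kappa_{w'}|\le k$, and it
vanishes unless $w$ and $w'$ share an edge.

Call $(w,w')$ a \emph{mirror pair} if $n=m$, the walk $w=(\mu_j)$ has
$n$ distinct vertices, and $w'=(\mu_{c-j})$ for some $c\in\Z/n\Z$. There
are $n\,N!/(N-n)!$ such pairs, and each has $\kappa_{w'}=-\kappa_w\ne0$
and $M_wM_{w'}=1$. Let $\Gamma_{nm}$ be the set of all other pairs in
$\Lambda_n\times\Lambda_m$ that share an edge, and let $R_{nm}$ be their
contribution to \eqref{kernel}. Then
\begin{equation}\label{split}
S_{nm}=\frac n4\,\frac{N!}{(N-n)!\,q^n}\,\delta_{nm}+R_{nm}
=\frac n4\,\delta_{nm}+\Or(N^{-1})+R_{nm}.
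\end{equation}
Reversing both walks conjugates a term, so $R_{nm}$ and $S_{nm}$ are
real.

\subsection{Remainder term}\label{rem}

On expanding $\Av{R_{nm}^2}$, the only terms that survive are the
quadruples with
\begin{equation}\label{quad}
(w_1,w_2),\,(w_3,w_4)\in\Gamma_{nm},\qquad
\kappa_{w_1}+\kappa_{w_2}+\kappa_{w_3}+\kappa_{w_4}=0,
\end{equation}
and each contributes $\Or(N^{-n-m})$. The number of quadruples that use
at most $v$ vertices is at most $N^vv^{2(n+m)}$. It therefore suffices
to show that a quadruple \eqref{quad} uses at most $n+m-1$ vertices.

Together the four walks traverse each edge equally often in both
directions. A visit $\lambda\to\mu\to\nu$ must therefore be compensated
by steps $\nu\to\mu$ and $\mu\to\lambda$. Neither step belongs to that
visit, because $\lambda\ne\nu$. Hence
\begin{equation}\label{twice}
\begin{gathered}
\text{every vertex that occurs is visited at least twice,}\\
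\text{and if exactly twice, the two visits reverse each other.}
\end{gathered}
\end{equation}
There are $2(n+m)$ visits in all. If $n+m$ or more vertices occurred,
each would be visited exactly twice. The walks $w_1=(\mu_j)$ and
$w_2=(\nu_j)$ meet, say $\mu_a=\nu_b$. By \eqref{twice} we would have
$\mu_{a+1}=\nu_{b-1}$, and by induction $\mu_{a+j}=\nu_{b-j}$ for all
$j\ge0$. The two walks would thus visit the same vertices, necessarily
once each, and so form a mirror pair. This is excluded by the definition
of $\Gamma_{nm}$.

Hence $\Av{R_{nm}^2}=\Or(N^{-1})$, and the proof of Theorem~\ref{main}
is complete.

\section{The optimal rate}\label{sharp}

\begin{theorem}\label{optimal}
For the ensemble \eqref{ume} and every fixed $k\ge3$ there are constants
$c>0$ and $C_k<\infty$ such that, for all $N\ge k$,
\[
\frac cN\le\dW(F,Z)\le\frac{C_k}N .
\]
\end{theorem}

The two inequalities are proved in the next two subsections.

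\subsection{Upper bound}

Section~\ref{rem} used only that $w_1$ and $w_2$ share a vertex. The
shared edge saves one vertex more.

Let $(w,w')\in\Gamma_{nm}$. An edge traversed by this pair is
\emph{cancelled} if its component of $\kappa_w+\kappa_{w'}$ is zero. A
vertex visited by the pair is \emph{loose} if all traversed edges at it
are cancelled, and \emph{pinned} otherwise. The argument for
\eqref{twice} applies at each loose vertex.

\begin{lemma}\label{pinned}
If $(w,w')\in\Gamma_{nm}$ has $\ell$ loose and $p$ pinned vertices, then
$2\ell+p\le n+m-2$.
\end{lemma}

\begin{proof}
Define the \emph{surplus} of a visited vertex as its number of visits,
minus $2$ if it is loose and minus $1$ if it is pinned. The surpluses
are non-negative and add up to $n+m-2\ell-p$. Suppose that this sum is
at most $1$.

Then each vertex has $r\le3$ visits. These account for $2r$ traversals
of the edges at the vertex, and no edge receives more than $r$ of them.
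A cancelled edge receives a positive even number, hence exactly two. The
possibilities are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
vertex & visits & surplus & cancelled edges at the vertex\\
\hline
pinned & 1 & 0 & 0\\
loose  & 2 & 0 & 2\\
pinned & 2 & 1 & 0 or 1\\
loose  & 3 & 1 & 3\\
\hline
\end{tabular}
\end{center}
At most one vertex has surplus $1$, and a graph cannot have exactly one
vertex of odd degree. So the entries $1$ and $3$ in the last column do
not occur. Every endpoint of a cancelled edge is therefore loose and
visited twice.

An edge shared by $w$ and $w'$ has an endpoint of surplus $0$. Both
walks visit this endpoint, so it is loose and visited twice. Its edges
are cancelled, so its neighbours along the walks are again loose and
visited twice. By connectedness the same holds for every vertex of the
pair. As in Section~\ref{rem}, the walks then retrace each other and
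form a mirror pair, a contradiction.
\end{proof}

In a quadruple \eqref{quad} the two pairs have opposite total
frequencies, and hence the same $p$ pinned vertices. If they have $\ell$
and $\ell'$ loose vertices, then by Lemma~\ref{pinned} the quadruple
uses at most $p+\ell+\ell'\le n+m-2$ vertices. The count of
Section~\ref{rem} and \eqref{split} now give
\begin{equation}\label{Dsharp}
\Av{D_{nm}^2}=\Or(N^{-2}),
\end{equation}
and Lemma~\ref{interp} yields the upper bound.

\subsection{Lower bound}

Two triangles with opposite frequencies form a mirror pair, so
$\Av{R_{33}}=0$. By \eqref{stein} with $g(x)=x_3$ and by \eqref{split},
\[
\Av{F_3^2}=\Av{S_{33}}=\frac34\,\frac{N(N-1)}{(N-2)^2},
\qquad\text{so that}\qquad \Av{D_{33}}\ge\frac9{4N}.
\]
We use $|1-\cos x|\le|x|$ and \eqref{Dsharp} with $n=m=3$. They give an
absolute constant $t_0\in(0,1]$ such that, for $0\le t\le t_0$,
\[
\Av{D_{33}\cos tF_3}\ge\frac9{4N}
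-t\Av{D_{33}^2}^{1/2}\Av{F_3^2}^{1/2}\ge\frac2N .
\]
Let $\psi(t)=\Av{\cos tF_3}$. On the same interval, \eqref{stein} with
$g(x)=\sin tx_3$ gives
\[
\psi'(t)=-t\Av{S_{33}\cos tF_3}\le-\frac{3t}4\,\psi(t)-\frac{2t}N .
\]
Thus $(e^{3t^2/8}\psi)'\le-2t/N$, and so
$\psi(t_0)\le e^{-3t_0^2/8}(1-t_0^2/N)$. On the other hand
$\Av{\cos t_0Z_3}=e^{-3t_0^2/8}$. Since $h(x)=\cos t_0x_3$ is
$1$-Lipschitz, the lower bound holds with $c=t_0^2e^{-3t_0^2/8}$. This
completes the proof of Theorem~\ref{optimal}.

\section{Conclusions}

For Chebyshev traces of fixed degrees in the UME, the Gaussian
approximation follows from one exact identity and one vertex count. The
identity comes from integrating each walk by parts along its own
frequency. In operator form,
$S_{nm}=\nabla(-\Delta)^{-1}F_n\cdot\nabla F_m$, where $\Delta$ is the
Laplacian on the torus of phases. The Brownian motion approach treats
$F_n$ as an approximate eigenfunction of $\Delta$, and inverting
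$\Delta$ exactly is what removes the drift error. A parity argument then
sharpens the rate from $N^{-1/2}$ to $N^{-1}$, which cannot be improved
for the target $Z$.

We have not tracked the dependence of the constants on $k$. Degrees that
grow with $N$, and linear statistics that are not polynomials, would
require further estimates.

\begin{thebibliography}{99}

\bibitem{JSW} C.~H. Joyner, U. Smilansky and H.~A. Weidenm\"uller,
Spectral statistics of the uni-modular ensemble, arXiv:1703.09587.

\bibitem{Meckes} E. Meckes, On Stein's method for multivariate normal
approximation, in \emph{High Dimensional Probability V: the Luminy
Volume}, IMS Collections \textbf{5} (2009) 153--178.

\bibitem{Johansson} K. Johansson, On fluctuations of eigenvalues of
random Hermitian matrices, \emph{Duke Math. J.} \textbf{91} (1998)
151--204.

\bibitem{Sodin16} S. Sodin, Fluctuations of interlacing sequences,
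arXiv:1610.02690.

\bibitem{Bass} H. Bass, The Ihara--Selberg zeta function of a tree
lattice, \emph{Internat. J. Math.} \textbf{3} (1992) 717--797.

\bibitem{OGS} I. Oren, A. Godel and U. Smilansky, Trace formulae and
spectral statistics for discrete Laplacians on regular graphs (I),
\emph{J. Phys. A} \textbf{42} (2009) 415101.

\bibitem{Sodin07} S. Sodin, Random matrices, non-backtracking walks, and
orthogonal polynomials, arXiv:math-ph/0703043.

\bibitem{FS} O.~N. Feldheim and S. Sodin, A universality result for the
smallest eigenvalues of certain sample covariance matrices,
\emph{Geom. Funct. Anal.} \textbf{20} (2010) 88--123.

\bibitem{Wigner} E.~P. Wigner, Characteristic vectors of bordered
matrices with infinite dimensions, \emph{Ann. of Math.} \textbf{62}
(1955) 548--564.

\bibitem{Chatterjee} S. Chatterjee, Fluctuations of eigenvalues and
second order Poincar\'e inequalities, \emph{Probab. Theory Related
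Fields} \textbf{143} (2009) 1--40.

\bibitem{NPR} I. Nourdin, G. Peccati and A. R\'eveillac, Multivariate
normal approximation using Stein's method and Malliavin calculus,
arXiv:0804.1889.

\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, Stein's method,
logarithmic Sobolev and transport inequalities, arXiv:1403.5855.

\bibitem{LLW} G. Lambert, M. Ledoux and C. Webb, Quantitative normal
approximation of linear statistics of $\beta$-ensembles,
\emph{Ann. Probab.} \textbf{47} (2019) 2619--2685.

\bibitem{AHMP} J. Angst, R. Herry, D. Malicet and G. Poly, Sharp total
variation rates of convergence for fluctuations of linear statistics of
$\beta$-ensembles, \emph{Ann. Henri Poincar\'e}, to appear.

\bibitem{GM} D. Grzybowski and M. Meckes, Stein's method, Markov
processes, and linear eigenvalue statistics of random matrices,
arXiv:2509.25451.

\bibitem{BH} Z. Bao and Y. He, Quantitative CLT for linear eigenvalue
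statistics of Wigner matrices, arXiv:2103.05402.

\bibitem{JS} C.~H. Joyner and U. Smilansky, A random walk approach to
linear statistics in random tournament ensembles, arXiv:1711.02072.

\end{thebibliography}

\end{document}
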